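# Simulation Budgets for Ranges of Near-Optimal Actions in Monotone Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

Ranges of near-optimal actions give decision makers a choice in a Markov decision process (MDP). They are currently obtained by simulating every action at every state and epoch. We study how much of this effort is necessary when the model is monotone and superadditive in known orders and its total loss is at most one. Let $T$ be the horizon, $\epsilon$ a small accuracy, and $w\in[8\epsilon,1/12]$ the tolerance that defines a range. For large state and action spaces, we determine the optimal number of simulator calls up to logarithmic factors. It is $T\epsilon^{-3}$ for general simulators and $Tw\epsilon^{-2}$ when common random numbers preserve the orders. For inverse-transform simulators and a fixed horizon, it is $\min\{w\epsilon^{-2},\epsilon^{-4/3}\}$ for one tolerance and $\epsilon^{-5/3}$ for all tolerances at once. The last two rates cannot be combined with linear growth in the horizon: once $T\ge\epsilon^{-4}$, order $T\epsilon^{-2}$ calls are necessary at tolerance $1/12$.

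*Key words*: Markov decision processes, simulation, lower bounds, common random numbers, monotonicity

## 1. Introduction

A physician may prefer a milder treatment to the best one if little is lost. Marrero et al. (2021) support such choices by reporting a set of near-optimal actions for each state and epoch of an MDP. Their simulation-based backwards induction (SBBI) algorithm draws $N$ observations for each of $S$ states, $A$ actions, and $T$ epochs. Accuracy $\epsilon$ therefore takes about $SAT\epsilon^{-2}$ simulator calls.

Those authors also give monotonicity and superadditivity conditions, under which they argue that the sets form ranges that shrink as patients become sicker or older. They suggest that this structure can reduce computation, but do not quantify the reduction.

In this paper, we bound the possible reduction and give algorithms that attain it. The answer depends on how the simulator uses its random seed, which the transition probabilities do not determine.

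### 1.1. Contributions

Our results assume known orders, a monotone and superadditive model, total loss at most one, and $8\epsilon\le w\le 1/12$.

**Table 1.** Necessary simulator calls, up to constants, when $S\ge T/\epsilon$ and $A\ge1/\epsilon$.

| Simulator class | Ranges at tolerance $w$ | All optimality gaps |
|---|---|---|
| General, $\mathcal G$ | $T\epsilon^{-3}$ | $T\epsilon^{-3}$ |
| Pathwise monotone, $\mathcal P$ | $Tw\epsilon^{-2}$ | $T\epsilon^{-2}$ |
| Inverse transform, $\mathcal I$ | $T\min\{w\epsilon^{-2},\epsilon^{-4/3}\}$ | $T\epsilon^{-5/3}$ |

1. **We prove the lower bounds in Table 1.** They hold for randomized algorithms that choose states, actions, and seeds adaptively.
2. **We match them up to logarithmic factors.** The first two rows are matched for every horizon, and the third for every fixed horizon. Only logarithms of $S$ and $A$ appear.
3. **We show that adaptivity is necessary.** An algorithm that fixes its calls in advance, as SBBI does, needs $\Omega(SAT)$ calls in every class.
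4. **We show that long horizons remove the advantage of inverse transforms.** At tolerance $1/12$, with $T\ge\epsilon^{-4}$ and $S\ge6T^2$, the third row is as hard as the second.

### 1.2. Organization of the Paper

Section 2 reviews earlier work. Sections 3 and 4 define the model and the problems. Section 5 states the results, and Section 6 concludes. Appendix A contains the proofs.

## 2. Literature Review

Three lines of research bear on our question: (1) set-valued policies; (2) the sample complexity of MDP models; and (3) the estimation of monotone functions and their integrals.

Fard and Pineau (2011), Tang et al. (2020), and Song and Marrero (2026) construct action sets that control the cumulative loss of repeated choices. We follow Marrero et al. (2021) in comparing each action with an optimal control at its own epoch, and we study the simulation cost of these comparisons.

Optimal sample sizes for unstructured models grow linearly in $SA$ (Gheshlaghi Azar et al. 2013, Kalyanakrishnan et al. 2025, Zurek and Chen 2026). Jiang and Powell (2015) exploit monotone value functions and prove convergence. L'Ecuyer et al. (2008) improve on the Monte Carlo rate for ordered Markov chains started from one initial distribution. We require accuracy at every state, action, and epoch.

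The closest results concern a single period. Castiglioni et al. (2026) learn a distribution function on a grid of fixed dimension from $\tilde O(\epsilon^{-3})$ noisy queries. The matching lower bound goes back to Kleinberg and Leighton (2003). For $T=1$, the first row of Table 1 is thus essentially known, and our Lemma 2 is a version of the method of Castiglioni et al. Novak (1992) shows that one monotone integral costs $\Theta(\epsilon^{-2/3})$ adaptive randomized queries, and Papageorgiou (1993) treats several variables. The single-period upper bound $\epsilon^{-5/3}$ combines Lemma 2 with Novak's rate.

We also borrow Novak's staircase perturbations, multilevel sampling for parametric integrals (Heinrich and Sindambiwe 1999), and divide and conquer for monotone matrices (Aggarwal et al. 1987). Theorem 3 uses the two-walk variance calculation familiar from the random average process (Ferrari and Fontes 1998). To our knowledge, the optimal rates in the last two rows and the results on the horizon are new.

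## 3. Overview and Background

### 3.1. Markov Decision Processes

We work with losses and use the following notation.

- $t\in\{1,\dots,T\}$: decision epoch.
- $s\in\{0,\dots,S-1\}$: state, from healthiest to sickest, with $S\ge2$.
- $b\in\{0,\dots,A-1\}$: action, from most to least intensive, with $A\ge2$.
- $\omega\in(0,1]$: seed. The process draws an independent uniform seed at each epoch.
- $f_t(s,b,\omega)$: next state.
- $c_t(s,b,\omega)\ge0$: loss.

Set $V_{T+1}=0$, $Q_t(s,b)=\mathbb E[c_t+V_{t+1}(f_t)]$, and $V_t(s)=\min_bQ_t(s,b)$. The *gap* of an action is $\Delta_t(s,b)=Q_t(s,b)-V_t(s)$. A function $F$ of two indices is *superadditive* if all its mixed differences $F(i+1,j+1)-F(i+1,j)-F(i,j+1)+F(i,j)$ are nonnegative.

**Assumption 1.** *From any epoch and state, the total loss is at most $1$ for all actions and seeds.*

**Assumption 2.** *The mean loss $\mathbb E\,c_t(s,b,\omega)$ and every tail probability $\mathbb P(f_t(s,b,\omega)\ge k)$ are nondecreasing in $s$, $b$, and $t$. They are superadditive in $(s,b)$ and in $(t,b)$.*

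With rewards $1-c_t$ and the action order reversed, Assumption 2 consists of Assumptions 2, 4, and 5 of Marrero et al. (2021). Our upper bounds do not use the conditions involving $t$. They therefore cover discounting and terminal rewards, which can be absorbed into the losses.

For any nondecreasing $V$, the function

$$\mathbb E[c_t+V(f_t)]=\mathbb E\,c_t+V(0)+\sum_{k\ge1}\big(V(k)-V(k-1)\big)\,\mathbb P(f_t\ge k)\tag{1}$$

is nondecreasing and superadditive in $(s,b)$. By backwards induction, $V_t$ is nondecreasing, action $0$ is optimal, and $\Delta_t$ is nondecreasing in $s$ and $b$. As in the source, the question is how far treatment can be reduced. Corollary 1 treats models whose optimal action is unknown.

### 3.2. Classes of Simulators

A *call* specifies $(t,s,b,\omega)$ and returns $c_t(s,b,\omega)$ and $f_t(s,b,\omega)$. Seeds may be chosen and reused. We consider three nested classes.

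- $\mathcal G$: all simulators that satisfy Assumptions 1 and 2.
- $\mathcal P\subset\mathcal G$: for every seed, $c_t$ and $f_t$ are nondecreasing in $s$ and $b$.
- $\mathcal I\subset\mathcal P$: in addition, $c_t$ and $f_t$ are nondecreasing in $\omega$.

For example, a simulator in $\mathcal G$ belongs to $\mathcal I$ if its losses are deterministic and it draws the next state by inverting the distribution function.

## 4. Ranges of Near-Optimal Actions

**Definition 1.** The *range problem* with tolerance $w$ and accuracy $\epsilon$ asks for sets $\hat\Pi_t(s)$ such that, for all $t$ and $s$,

$$\{b:\Delta_t(s,b)\le w-\epsilon\}\subseteq\hat\Pi_t(s)\subseteq\{b:\Delta_t(s,b)\le w+\epsilon\}.$$

A solution stays valid if we add action $0$ and every pair $(s,b)$ that lies below an included pair. The sets are then ranges, and they are nested in $s$.

**Definition 2.** The *gap problem* asks for estimates of all $\Delta_t(s,b)$ with error at most $\epsilon$.

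Such estimates solve the range problem for every tolerance. The *budget* of a problem is the least $q$ such that a randomized algorithm with at most $q$ calls solves it with probability at least $2/3$ on every simulator in the class.

Marrero et al. (2021) compare estimated gaps with a multiple of their standard errors, which corresponds to $w$ of the order of $\epsilon$. We prescribe the tolerance instead, so that different sampling schemes have a common target. Accordingly, we do not impose their Assumption 3 on variances.

## 5. Simulation Budgets

Throughout, $\epsilon$ is below a small absolute constant and $8\epsilon\le w\le1/12$. Constants in $\Omega$ are absolute, while $\tilde O$ and $\tilde\Theta$ hide fixed powers of $\log(SAT/\epsilon)$.

### 5.1. Lower Bounds

**Theorem 1.** *Suppose $S\ge T/\epsilon$ and $A\ge1/\epsilon$. Then each budget is at least a constant multiple of its entry in Table 1.*

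We call an algorithm a *fixed design* if it chooses all its calls, possibly at random, before seeing any answer.

**Proposition 1.** *A fixed design needs $\Omega(SAT)$ calls for either problem in any of the three classes. It needs $\Omega(SAT\epsilon^{-2})$ calls for the range problem in $\mathcal G$ and for the gap problem in $\mathcal P$. The design of SBBI attains the latter bound up to a logarithmic factor.*

For a general simulator, the structural assumptions therefore save at most a logarithmic factor over the design of SBBI unless the calls are adaptive.

### 5.2. Matching Algorithms

**Theorem 2.** *For all $S$, $A$, and $T$:*

*(i) In $\mathcal G$, both budgets are $\tilde O(T\epsilon^{-3})$.*

*(ii) In $\mathcal P$, the range budget is $\tilde O(Tw\epsilon^{-2})$ and the gap budget is $\tilde O(T\epsilon^{-2})$.*

*(iii) In $\mathcal I$, the range budget is $\tilde O(\min\{Tw\epsilon^{-2},T^{7/3}\epsilon^{-4/3}\})$ and the gap budget is $\tilde O(T\epsilon^{-5/3}+T^{7/3}\epsilon^{-4/3})$.*

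When $w$ is of the order of $\epsilon$, order-preserving random numbers reduce the budget from $T\epsilon^{-3}$ to $T\epsilon^{-1}$. Part (iii) matches Theorem 1 for fixed $T$. It also matches for ranges whenever $w\le\epsilon^{2/3}$, and for gaps whenever $T\le\epsilon^{-1/4}$.

To isolate the value of the range property, add to each loss a known action cost $u(b)\ge0$, such as a treatment disutility. We require no monotonicity of $u$, and Assumptions 1 and 2 refer to the losses without it. The optimal action may then be unknown, and the sets of Definition 1 need not be ranges.

**Corollary 1.** *Fix $T$, and let $S\ge T/\epsilon$, $A\ge1/\epsilon$, and $w=1/12$. With arbitrary known action costs, both problems have budget $\tilde\Theta(\epsilon^{-3})$ in $\mathcal G$, $\tilde\Theta(\epsilon^{-2})$ in $\mathcal P$, and $\tilde\Theta(\epsilon^{-5/3})$ in $\mathcal I$.*

In this setting, ruling out such costs saves a factor $\epsilon^{-1/3}$ for inverse-transform simulators and at most logarithmic factors for the others.

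### 5.3. Long Horizons

Some extra growth in $T$ is unavoidable in Theorem 2(iii).

**Theorem 3.** *Suppose $T\ge\epsilon^{-4}$ and $S\ge6T^2$. In $\mathcal I$, the range problem with $w=1/12$ needs $\Omega(T\epsilon^{-2})$ calls, and so does the gap problem.*

By Theorem 2(ii), this bound is tight up to logarithmic factors. No bound $\tilde O(T\epsilon^{-p})$ with $p<2$ holds for all horizons.

## 6. Conclusions

In monotone, superadditive models, adaptive simulation removes the factor $SA$ from the cost of computing ranges, apart from logarithms. The remaining cost depends on how the simulator uses its seed.

We have not determined the logarithmic factors, or the exact dependence on $T$ for inverse-transform simulators at intermediate horizons. Our bounds count simulator calls only, and they require known total orders on states and actions.

## Appendix A: Proofs of Analytical Results

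### A.1. Proofs of Section 5.1

We start with a standard bound for approximate counting.

**Lemma 1.** *Let $\sqrt L\ge8$ be an even integer. Independently for each $j$, draw a uniform sign $\sigma_j$ and then a uniform string of $L$ bits with $L/2+\sigma_j\sqrt L$ ones. An algorithm that finds all signs with probability at least $2/3$ reads at least $L/6000$ bits of each string in expectation.*

*Proof.* Fix a string. Suppose $k\le L/8$ of its bits have been read, of which $k_1$ are ones. Under the two signs, a new bit is one with probability $(L/2\pm\sqrt L-k_1)/(L-k)$. These numbers lie in $[1/4,5/7]$ and differ by at most $16/(7\sqrt L)$. Their Kullback–Leibler divergence is at most their $\chi^2$ divergence, which is below $28/L$.

Stop the algorithm before it exceeds $L/400$ reads in this string. By the chain rule, the divergence between the transcripts under the two signs is at most $0.07$. By Pinsker's inequality, the stopped algorithm finds the sign with probability below $3/5$. The original algorithm therefore exceeds $L/400$ reads with probability at least $1/15$. □

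In the next two proofs, we put

$$i=\lceil L\omega\rceil,\qquad\beta(\omega)=\frac18+\frac{i}{8L},\qquad\lambda=2\epsilon\sqrt L .$$

Selected points, called *sites*, each carry a string $\xi$ from Lemma 1. The term $\lambda(\xi_i-1/2)$ is added to the loss at a site. It has mean $2\epsilon\sigma$, and a call reveals at most one bit. If $\lambda\le1/4$, its sum with $\beta$ lies in $[0,3/8]$. If $\sqrt L\le(16\epsilon)^{-1/3}$, then $\lambda\le1/(8L)$, and this sum is nondecreasing in $\omega$.

**Proof of Theorem 1.** *Common construction.* Let $\psi:\{0,\dots,n+1\}\times\{0,\dots,n\}\to[0,1/2]$ vanish when either argument is zero. Choose sites in $\{1,\dots,n\}^2$. We require $\psi$ to remain superadditive when $\pm2\epsilon$ is added at each site. Since it vanishes on the axes, it then also remains nondecreasing.

Every transition leads to state $0$. At epoch $t$, state $s$ uses the row $x$ obtained by clipping $s-(T-t)n$ to $[0,n+1]$. Actions above $n$ are copies of action $n$. The loss is zero in row $0$. In the other rows it is

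$$\beta(\omega)+\psi(x,b)+\mathbb 1\{(x,b)\text{ is a site}\}\,\lambda(\xi_i^{t,x,b}-1/2),$$

with an independent string for each epoch and site.

State $0$ always uses row $0$, so Assumption 1 holds. The conditions on $s$ and $b$ in Assumption 2 follow from the requirement on $\psi$. Rows $0$ and $n+1$ are the same at all epochs. From one epoch to the next, a state either starts in row $0$ or ends in row $n+1$. Hence the conditions on $t$ reduce to comparisons of rows within one epoch, and they hold too.

The gap at a site is $\psi(x,b)+2\epsilon\sigma$. A solution of the gap problem reveals all signs. So does a solution of the range problem if $\psi=w$ at every site. Lemma 1 then gives

$$q\ge T\cdot(\text{number of sites})\cdot L/6000.\tag{2}$$

The choices of $n$ below satisfy $Tn+1\le S$ and $n+1\le A$, so all sites are present.

*Ranges.* Take $\mu\in[4\epsilon,w]$ and $n=\lfloor1/(12\mu)\rfloor$. For $x,b\ge1$, put $j=x+b-n-1$ and

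$$\psi(x,b)=w+\mu\max\{-1,\,2j,\,3j-1\}.$$

Then $0\le\psi\le1/3$. The sites are the $n$ points with $j=0$, where $\psi=w$.

The maximum is convex in $j$ and has second difference $1$ at $j=-1,0,1$. A unit square away from the axes that contains a site therefore has mixed difference $\mu$. It contains at most two sites, so the perturbations cannot make this difference negative. Each site differs from each of its neighbors by at least $\mu$. Thus the perturbed function is nondecreasing, which settles the squares that touch an axis. For the same reason, the simulator is in $\mathcal P$ if $\lambda\le2\mu$.

Choose $\sqrt L$ as the largest even integer not exceeding the bound shown.

| Class | Bound on $\sqrt L$ | $\mu$ | Order of $nL$ |
|---|---|---|---|
| $\mathcal G$ | $1/(8\epsilon)$ | $4\epsilon$ | $\epsilon^{-3}$ |
| $\mathcal P$ | $w/\epsilon$ | $\lambda/2$ | $w\epsilon^{-2}$ |
| $\mathcal I$ | $\min\{w/\epsilon,(16\epsilon)^{-1/3}\}$ | $\lambda/2$ | $\min\{w\epsilon^{-2},\epsilon^{-4/3}\}$ |

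In each case $\sqrt L\ge8$, $\lambda\le1/4$, and $\mu\in[4\epsilon,w]$. Equation (2) gives the range column of Table 1. Taking $w=1/12$ gives the gap bounds for $\mathcal G$ and $\mathcal P$.

*Gaps in $\mathcal I$.* Let $\sqrt L$ be the largest even integer not exceeding $(16\epsilon)^{-1/3}$, and let $n=\lfloor1/(24\sqrt\epsilon)\rfloor$. Make all $n^2$ points sites. For $x,b\ge1$, set

$$\psi(x,b)=\frac{(n+x)(n+b)}{72n^2}\le\frac1{12}.$$

Away from the axes, mixed differences equal $1/(72n^2)\ge8\epsilon$, which absorbs four perturbations. Each site differs from its neighbors by at least $1/(72n)\ge\sqrt\epsilon/3$. This exceeds $\lambda\le\epsilon^{2/3}$ for small $\epsilon$. Hence the losses are monotone for every seed, which also settles the squares on the axes. The simulator is in $\mathcal I$, and (2) gives $q=\Omega(Tn^2L)=\Omega(T\epsilon^{-5/3})$. □

**Proof of Proposition 1.** Fix a single site $(t_0,s_0,b_0)$ with $s_0,b_0\ge1$. All transitions lead to state $0$, which has zero loss. For $s\ge1$, the loss is

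$$\beta(\omega)+w\,[1+\operatorname{sign}(t+s-t_0-s_0)]\,[1+\operatorname{sign}(b-b_0)],$$

with $\lambda(\xi_i-1/2)$ added at the site. Before the perturbation, Assumptions 1 and 2 hold. Every first difference involving the site is at least $w$, as is every such mixed difference in $(s,b)$ or $(t,b)$. The assumptions therefore survive the perturbation. The three choices of $L$ in the table above give simulators in $\mathcal G$, $\mathcal P$, and $\mathcal I$.

The gap at the site is $w\pm2\epsilon$. By Lemma 1, a successful algorithm makes at least $L/6000$ calls there in expectation. The calls of a fixed design do not depend on the model, so we may sum over all $T(S-1)(A-1)$ possible sites. This proves the lower bounds, since $L=\Omega(\epsilon^{-2})$ in $\mathcal G$, and also in $\mathcal P$ when $w=1/12$.

For the upper bound, draw $N$ independent seeds at each $(t,s,b)$. As in Kalyanakrishnan et al. (2025), the $k$th answers define a trajectory from every $(t,s,b)$, continued with action $0$. Its loss lies in $[0,1]$ and has mean $Q_t(s,b)$. The $N$ trajectories are independent. By Hoeffding's inequality, $N=O(\epsilon^{-2}\log(SAT))$ suffices. □

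### A.2. Proofs of Section 5.2

A *stage problem* consists of a function $g(x,\omega)\in[0,1]$ on the grid of points $x=(s,b)$ and a seed distribution that we can sample. Its mean $F(x)$ is nondecreasing and superadditive, and its gaps are $\Delta(s,b)=F(s,b)-F(s,0)$. It is in $\mathcal P$ if $g$ is nondecreasing in $x$. It is in $\mathcal I$ if, in addition, the seed is uniform on $(0,1]$ and $g$ is nondecreasing in the seed. *Cost* means the number of evaluations of $g$.

Each estimate below is made with conditional failure probability $(SAT/\epsilon)^{-C}$ for a large constant $C$. There are polynomially many estimates, so we argue on the event that all succeed. An algorithm that exceeds its stated cost is stopped. Running maxima and clipping make an estimate nondecreasing and $[0,1]$-valued without increasing its uniform error.

For a rectangle $R=[s_1,s_2]\times[b_1,b_2]$, write $d(R)=F(s_2,b_2)-F(s_1,b_1)$. Put $E_1(s)=F(s,A-1)$ and $E_2(b)=F(S-1,b)$. Superadditivity gives

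$$d(R)\le E_1(s_2)-E_1(s_1)+E_2(b_2)-E_2(b_1).\tag{3}$$

At accuracy $\eta$, call a comparison at a point *safe* if the answer "include" implies $\Delta\le w+\eta$ and the answer "exclude" implies $\Delta>w-\eta$.

**Algorithm 1: Range search.** Start with the whole grid, and process a rectangle $R$ as follows.

1. If $R$ passes a stopping test, label all its points by safe comparisons and return.
2. Let $\bar s$ be a median state of $R$. By binary search with safe comparisons, find $b^*\in[b_1-1,b_2]$ such that $(\bar s,b^*)$ is included and $(\bar s,b^*+1)$ is excluded, ignoring points outside $R$.
3. Include $[s_1,\bar s]\times[b_1,b^*]$ and exclude $[\bar s,s_2]\times[b^*+1,b_2]$.
4. Process $[s_1,\bar s-1]\times[b^*+1,b_2]$ and $[\bar s+1,s_2]\times[b_1,b^*]$, if they are nonempty.

Since $\Delta$ is nondecreasing, the labels solve the range problem. The recursion has depth $O(\log S)$. Rectangles at one depth have disjoint state intervals and disjoint action intervals. By (3),

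$$\sum_{R\text{ at one depth}}d(R)\le2.\tag{4}$$

**Lemma 2.** *Suppose that, for every $\eta$, one value of $F$ can be estimated within $\eta$ at cost $\tilde O(\eta^{-p})$. Then all values can be estimated within $\eta$ at cost $\tilde O(\eta^{-p-1})$.*

*Proof.* Extend $F$ by zero to index $-1$. All mixed differences are nonnegative, so $F$ is the distribution function of a measure of mass at most $1$. Pad both axes to powers of two with zero mass. Dyadic rectangles have $D=(1+\lceil\log_2S\rceil)(1+\lceil\log_2A\rceil)$ shapes. Each set $[0,s]\times[0,b]$ is a disjoint union of at most $D$ dyadic rectangles.

Let $\eta'=\eta/(12D)$. To *examine* a rectangle, estimate its mass within $4\eta'$ from four values of $F$. Examine the whole grid first. Whenever an estimate exceeds $8\eta'$, examine the halves of that rectangle in both directions, unless they have been examined already.

A rectangle expanded in this way has mass above $4\eta'$. There are at most $1/(4\eta')$ such rectangles of each shape, so $\tilde O(1/\eta)$ rectangles are examined. An unexamined rectangle lies in one that was examined and not expanded. Its mass is therefore at most $12\eta'$, and we estimate it by zero. Summing at most $D$ estimates gives $F$ within $\eta$. □

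For $\rho,\gamma\in(0,1]$, call two nonnegative numbers $y$ and $y'$ *$\gamma$-close with offset $\rho$* if

$$e^{-\gamma}\le\frac{y+\rho}{y'+\rho}\le e^\gamma.$$

Closeness is preserved by averaging and by adding the same nonnegative number to both. The parameters $\gamma$ add under chaining. An *increment* of $F$ is a difference $F(x')-F(x)$ with $x\le x'$.

**Lemma 3.** *Consider a stage problem in $\mathcal P$.*

*(i) Along one row or column, a nondecreasing estimate of $F$ within $\eta$ costs $\tilde O(\eta^{-2})$. One whose increments are $\gamma$-close to those of $F$ with offset $\rho$ costs $\tilde O(\rho^{-1}\gamma^{-2})$.*

*(ii) For $\eta\le w$, the range problem with accuracy $\eta$ costs $\tilde O(w\eta^{-2})$.*

*(iii) Estimating all of $F$ within $\eta$ costs $\tilde O(\eta^{-2})$.*

*Proof.* Draw a seed $\omega$ and an independent uniform $U\in(0,1)$. The function $Y(x)=\mathbb 1\{g(x,\omega)>U\}$ is nondecreasing and has mean $F(x)$. Let $\hat F$ be the average of $N$ independent copies, which we evaluate only where needed. Each increment $\hat d$ of $\hat F$ is a binomial proportion whose mean is the corresponding increment $d$ of $F$. By Bernstein's inequality, for a suitable $\Lambda=O(\log(SAT/\epsilon))$, all increments satisfy

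$$|\hat d-d|\le\sqrt{\Lambda d/N}+\Lambda/N.\tag{5}$$

(i) One binary search per copy determines $\hat F$ along a row or column. The first claim follows from Hoeffding's inequality. If $N\ge4\Lambda/(\rho\gamma^2)$, the right side of (5) is at most $\gamma(d+\rho)/2$, which gives the second claim.

(ii) Take $N=\lceil100\Lambda w/\eta^2\rceil$ and determine $\hat F(\cdot,0)$ as in (i). By (5), any number within $4\Lambda/N$ of $\hat F(s,b)-\hat F(s,0)$ differs from $\Delta(s,b)$ by at most

$$\frac{\eta}{10}\sqrt{\Delta/w}+\frac{\eta}{20}.$$

This is below $\eta$ if $\Delta\le w-\eta$, and below $\Delta-w$ if $\Delta>w+\eta$. Comparing such a number with $w$ is therefore safe.

Run Algorithm 1. Call a copy of $Y$ *active* on $R$ if it differs at the lowest and highest corners. Every other copy has a known constant value on $R$. Stop when at most $4\Lambda$ copies are active. The lowest corner then gives $\hat F$ on $R$ within $4\Lambda/N$, so no further calls are needed.

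Otherwise, $O(\log A)$ calls per active copy determine $\hat F(\bar s,\cdot)$ in $R$ and the corner values of both children. Here $\hat d(R)>4\Lambda/N$, while (5) gives $\hat d\le\frac32(d+\Lambda/N)$. Hence the number of active copies is $N\hat d(R)\le3Nd(R)$. By (4), the total cost is $\tilde O(N)$.

(iii) Use (i) to obtain nondecreasing estimates $\hat E_1,\hat E_2$ within $\eta$. Let $J$ be the largest integer with $2^{-J}\ge\eta$. For $0\le j\le J$, a *level-$j$ cell* is a maximal set on which $\lfloor2^j\hat E_1(s)\rfloor$ and $\lfloor2^j\hat E_2(b)\rfloor$ are both constant. These partitions are nested and have at most $2^j+1$ intervals per axis. By (3), each cell has $d\le6\cdot2^{-j}$.

Let $\pi_jx$ be the lowest corner of the level-$j$ cell containing $x$, and put $\pi_{-1}x=(0,0)$. Then $0\le F(x)-F(\pi_Jx)\le12\eta$, and

$$F(\pi_Jx)=F(0,0)+\sum_{j=0}^J\mathbb E\,[Y(\pi_jx)-Y(\pi_{j-1}x)].$$

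The $j$th bracket is a Bernoulli variable with mean at most $12\cdot2^{-j}$. By Bernstein's inequality and $2^{-j}\ge\eta$, a sample of $\tilde O(2^{-j}\eta^{-2})$ copies estimates its mean within $\eta/(J+2)$ for all $x$.

Both arguments of the bracket lie on the grid of level-$j$ corners. A monotone binary function on this grid is determined by walking along its boundary, which takes $O(2^j)$ calls. Each level therefore costs $\tilde O(\eta^{-2})$, as does estimating $F(0,0)$ within $\eta/(J+2)$. The total error is at most $13\eta$, and we rescale $\eta$. □

**Lemma 4.** *Consider a stage problem in $\mathcal I$, with $\eta\le1/8$ and $h=\eta^{2/3}$.*

*(i) On a rectangle with $d(R)\le3h$, and in particular at one point, estimating $F$ within $\eta$ costs $\tilde O(\eta^{-2/3})$.*

*(ii) Estimating $F(\cdot,0)$ within $\eta$ costs $\tilde O(\eta^{-4/3})$, as does the range problem with accuracy $2\eta$.*

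*(iii) Estimating all of $F$ within $\eta$ costs $\tilde O(\eta^{-5/3})$.*

*Proof.* (i) Let $x^-$ and $x^+$ be the extreme corners of $R$, and let $M=\lceil1/h\rceil$. For $\omega\in((i-1)/M,i/M]$, define

$$\underline g(\omega)=g(x^-,(i-1)/M),\qquad\overline g(\omega)=g(x^+,i/M),$$

with $\underline g=0$ when $i=1$. This takes at most $2M$ calls. On $R$ we have $\underline g\le g\le\overline g$. The upper and lower sums of a monotone $[0,1]$-valued function differ by at most $1/M$, so

$$W:=\int(\overline g-\underline g)\le d(R)+2/M\le5h.$$

If $W=0$, then $F$ is known on $R$. Otherwise, draw seeds from the density $(\overline g-\underline g)/W$ and consider $(g-\underline g)/(\overline g-\underline g)$. This is a stage problem in $\mathcal P$ on $R$, with mean $(F-\int\underline g)/W$. Apply Lemma 3(iii) with accuracy $\eta/(5h)$. The total cost is $\tilde O(1/h+h^2\eta^{-2})=\tilde O(\eta^{-2/3})$.

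(ii) Use the following stopping test. Estimate $d(R)$ within $h$ from its two corners, and stop if the estimate is at most $2h$. A stopped rectangle has $d(R)\le3h$, so (i) estimates $F$ throughout it. Every other rectangle has $d(R)>h$.

For $F(\cdot,0)$, bisect the state interval until the test is passed. At most $1/h$ intervals are split at each depth. For the range problem, next run Algorithm 1 with the same test. Estimates of $F(s,b)$ and $F(s,0)$ within $\eta$ give safe comparisons at accuracy $2\eta$. By (4), at most $2/h$ rectangles are split at each depth. In both cases there are $\tilde O(1/h)$ rectangles, each of cost $\tilde O(\eta^{-2/3})$.

(iii) Combine (i) with Lemma 2. □

**Proof of Theorem 2.** Let the offset be $\rho=w$ for the range problem in $\mathcal P$, and $\rho=1$ otherwise. Put $\Gamma=\epsilon/(12\rho)$. We first construct nondecreasing functions $\tilde V_t$ with $\tilde V_t(0)=0$ whose increments are $\Gamma$-close to those of $V_t$. Such functions are at most $2e^\Gamma\le3$. All stage problems below therefore take values in $[0,4]$, which affects only constants.

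*Continuation values.* In $\mathcal G$ and $\mathcal P$, let $\ell_t$ be the largest power of two dividing $T+1-t$. In $\mathcal I$, let $\ell_t=1$. Repeating the jump $t\mapsto t+\ell_t$ reaches $T+1$ within $H$ jumps, where $H=1+\log_2T$ in the first case and $H=T$ in the second. Also $\sum_t\ell_t\le T(1+\log_2T)$.

Set $\tilde V_{T+1}=0$ and work backwards. From state $s$ at epoch $t$, simulate action $0$ for $\ell_t$ epochs. Add $\tilde V_{t+\ell_t}$ of the final state to the accumulated loss. By (1), the mean $F(s)$ of this sum is nondecreasing. We thus have a one-dimensional stage problem in the same class as the simulator, and one evaluation takes $\ell_t$ calls.

For $s\le s'$, the final states are stochastically ordered, so they admit a coupling $X\le X'$. Then

$$F(s')-F(s)=\kappa+\mathbb E[\tilde V_{t+\ell_t}(X')-\tilde V_{t+\ell_t}(X)],$$

where $\kappa\ge0$ is the difference of the expected accumulated losses. The same identity holds for $V_t$ and $V_{t+\ell_t}$. Hence any closeness of the increments at epoch $t+\ell_t$ carries over to $F$ and $V_t$.

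Let $\tilde V_t$ be a nondecreasing estimate of $F$ with $(\Gamma/H)$-close increments, shifted to vanish at $0$. When $\rho=1$, uniform error $\Gamma/(2H)$ suffices. Chaining over at most $H$ jumps gives $\Gamma$-closeness. The total number of calls is:

- $\tilde O(T\epsilon^{-3})$ in $\mathcal G$, by Hoeffding's inequality and Lemma 2;
- $\tilde O(T\rho\epsilon^{-2})$ in $\mathcal P$, by Lemma 3(i);
- $\tilde O(T(T/\epsilon)^{4/3})$ in $\mathcal I$, by Lemma 4(ii).

*Comparisons.* At each epoch, consider $g=c_t+\tilde V_{t+1}(f_t)$. By (1), this is a stage problem in the same class. The coupling argument shows that its gaps $\tilde\Delta$ are $\Gamma$-close to $\Delta_t$.

If $\rho=1$, then $|\tilde\Delta-\Delta_t|\le2(e^\Gamma-1)\le\epsilon/2$. If $\rho=w$, then $\tilde\Delta\le w+\epsilon/2$ implies $\Delta_t\le(2w+\epsilon/2)e^\Gamma-w\le w+\epsilon$. Likewise, $\tilde\Delta>w-\epsilon/2$ implies $\Delta_t>w-\epsilon$.

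It therefore suffices to solve each of the $T$ stage problems with accuracy $\epsilon/2$. Lemmas 2, 3, and 4 do so at the claimed costs. The minimum in part (iii) uses $\mathcal I\subset\mathcal P$. □

**Proof of Corollary 1.** Subtract a constant so that $\min_bu(b)=0$. Then $V_t(s)=\min_b\{u(b)+\mathbb E[c_t+V_{t+1}(f_t)]\}$ is nondecreasing and lies in $[0,1]$.

Working backwards, estimate the mean of $c_t+\tilde V_{t+1}(f_t)$ everywhere within $\epsilon/(2T)$, using Lemma 2, 3(iii), or 4(iii). Define $\tilde V_t$ by adding $u$, minimizing over actions, taking running maxima, and clipping. Uniform errors add across epochs, so every gap is estimated within $\epsilon$. This gives the upper bounds.

Theorem 1 with $u=0$ gives the lower bounds in $\mathcal G$ and $\mathcal P$. For $\mathcal I$, use its last construction. Replace each action $b\in\{1,\dots,n\}$ by $n$ consecutive copies $(b,x)$, and give copy $(b,x)$ the cost $w-\psi(x,b)\ge0$. This uses $n^2+1\le A$ actions, and any remaining actions repeat the last one. Action $0$ has cost zero and remains optimal. In row $x$, action $(b,x)$ has gap $w\pm2\epsilon$. The sets therefore reveal all $Tn^2$ signs, and (2) applies. □

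### A.3. Proof of Section 5.3

**Proof of Theorem 3.** *The model.* Put $n=T-2$, $z=S-1$, and $y=z-1-3T$. Let $i=\mathbb 1\{\omega>1/2\}$. Given bits $\xi_{t,s,i}$, define

$$f_t(s,b,\omega)=\max\{0,\;s-5T+t+i+\xi_{t,s,i}\}\qquad(s<z).$$

State $z$ moves to $y$ under action $0$ and to $z-1$ under every other action.

Raising $s$, $t$, or $i$ by one offsets any change in the bit, and the displayed values are at most $y$. Hence $f_t$ is nondecreasing in $s$, $b$, $t$, and $\omega$. The action matters only at the sickest state, and in the same way at every epoch. The tails are therefore superadditive.

Let $x_0=z-1+\sum_{t=2}^{T-1}(t-5T)$, and let $\phi(s)$ be

$$\frac12+\frac{s-x_0-n}{8\sqrt n}$$

clipped to $[0,1]$. Losses are zero before epoch $T$, and $c_T=a\phi(s)$ for a constant $a\in[1/12,1/6]$ fixed below. For every choice of bits, the simulator is in $\mathcal I$.

Walks started at epoch $2$ from $y$ or $z-1$ do not reach the floor by epoch $T$, since $S\ge6T^2$. The walk from $y$ ends below $x_0$, where $\phi=0$. The walk $X$ from $z-1$ ends at $x_0$ plus $n$ terms of the form $i+\xi$. Therefore

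$$\Delta_1(z,1)=a\Phi,\qquad\Phi=\mathbb E[\phi(X_T)\mid\xi].$$

Now draw the bits independently with mean $1/2+\theta$, where $0\le\theta\le1/\sqrt n$.

*Mean.* A walk meets a new bit at each epoch. After averaging over the bits, its steps are independent and have variance at most $1/2$. Let $m(\theta)=\mathbb E\Phi$, so that $m(0)=1/2$ by symmetry. Differentiating gives $m'(\theta)=n\,\mathbb E[\phi(Z+1)-\phi(Z)]$, where $Z$ is the endpoint of this averaged walk with one of its $n$ bits set to zero.

We have $|\mathbb EZ-x_0-n|\le\sqrt n$. By Chebyshev's inequality, $|Z-\mathbb EZ|\le2\sqrt n$ with probability at least $7/8$. On that event, $Z$ and $Z+1$ lie on the linear part of $\phi$. Thus

$$m'(\theta)\ge\sqrt n/10.\tag{6}$$

*Variance.* Let $X$ and $X'$ be walks from $z-1$ with the same bits and independent seeds. After averaging over the bits, the pair is a Markov chain. Its two steps are conditionally independent unless $X_t=X'_t$.

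Let $v_t(s)$ be the expectation of $\phi$ at the end of the averaged walk on the integers, started from $s$ at epoch $t$. This function is $1/(8\sqrt n)$-Lipschitz. The processes $v_t(X_t)$ and $v_t(X'_t)$ are martingales whose steps have conditional variance at most $1/(128n)$. Summing their conditional covariances gives

$$\operatorname{Var}\Phi=\operatorname{Cov}(\phi(X_T),\phi(X'_T))\le\frac1{128n}\sum_{t=2}^{T-1}\mathbb P(X_t=X'_t).$$

The difference $D_t=X_t-X'_t$ is also a martingale. Suppose $D_t=0$. With probability $1/2$, the two values of $i$ differ, and given these values $D_{t+1}$ has mean $\pm1$. Using Jensen's inequality in all cases, we obtain

$$\mathbb E|D_{t+1}|-\mathbb E|D_t|\ge\tfrac12\,\mathbb P(D_t=0).$$

The endpoints have the same mean and variance at most $n/2$, so $\mathbb E|D_T|\le\sqrt{2n}$. It follows that

$$\operatorname{Var}\Phi\le\frac{2\sqrt{2n}}{128n}\le\frac1{40\sqrt n}.\tag{7}$$

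*Reduction to testing.* Put $\delta=12\epsilon$ and $\theta_1=40\delta/\sqrt n$. By (6), $m(\theta_1)-m(0)\ge4\delta$. Let $\bar m\in[1/2,1]$ be the midpoint of these two means, and set $a=w/\bar m$.

Since $n\ge\delta^{-4}$, inequality (7) gives $|\Phi-m(\theta)|<\delta$ with probability at least $39/40$. On that event, the gap is below $w-\epsilon$ if $\theta=0$ and above $w+\epsilon$ if $\theta=\theta_1$. An algorithm for the range problem therefore identifies $\theta\in\{0,\theta_1\}$ with probability at least $2/3-1/40$ under each hypothesis. Its two transcript distributions have total variation distance at least $1/4$, and hence divergence at least $1/8$.

Each call reveals at most one new bit, which contributes divergence at most $4\theta_1^2$. Thus $q\ge1/(32\theta_1^2)=\Omega(T\epsilon^{-2})$. □
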